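# Confidential Network Monitoring and Multicommodity Flows with Polylogarithmic Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Routes and monitoring frequencies that are optimized for the traffic of a network can reveal who talks to whom. We study two dual problems in which the network is public, each commodity sends at most one unit, and the commodities are protected by $(\varepsilon,\delta)$-joint differential privacy with $\delta>0$:

- *Private Commodity Monitoring*: publish cheap monitoring frequencies without revealing who is monitored.
- *Private Multicommodity Flow*: maximize the routed profit, so that the routes of all other commodities reveal almost nothing about any one commodity.

We give a polynomial-time $(1+\alpha)$-approximation for both problems in every directed network and for every hop bound. It requires link capacities of only $1/(\alpha^2\varepsilon)$ times a polylogarithmic factor. The best previous requirement grows as the square root of the number of links.

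The algorithm extends to packing problems in which agents choose from a public catalog. For this general class with unit profits, the leading term of our requirement matches the sample complexity of private query release, which we show to be a lower bound.

**Keywords:** multicommodity flows, passive network measurement, joint differential privacy, packing and covering

## 1. INTRODUCTION

Awerbuch and Khandekar [1] showed that passive monitoring and maximum multicommodity flow can be solved together by routers that talk only to their neighbors. Their overheads depend on the path length but hardly at all on the size of the network. Among their reasons for avoiding a central solver is confidentiality.

Their routers, however, know every commodity. Even a computation that leaked nothing would leave a difficulty, because the *solution* leaks. A monitoring frequency can expose the commodity it is meant to watch, and a detour given to one commodity can expose another.

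Oblivious routing avoids all such leaks, but in directed networks it can lose a factor $\Omega(\sqrt n)$ in congestion [3]. Differential privacy permits near-optimal solutions if the links are wide enough to hide an individual. For $m$ links, the known algorithms need capacities of about $\sqrt m$, and this is necessary for unrestricted packing problems [14]. We show that for flows and monitoring, polylogarithmic capacities suffice, however long the paths are.

### 1.1 Private BILLBOARD Model

The network is a public simple directed graph $G=(V,E)$ with $n$ nodes, $m$ links and capacities $c_e\ge1$. There are $k$ slots, each either empty or holding one secret commodity. Two inputs are *adjacent* if one is obtained from the other by emptying a slot. A random output is *$(\varepsilon,\delta)$-private* [8] if its distributions $\mathbb P,\mathbb P'$ on any two adjacent inputs satisfy

$$\mathbb P(S)\le \exp(\varepsilon)\,\mathbb P'(S)+\delta\qquad\text{for all events } S .$$

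A *private billboard algorithm* posts such an output. Each commodity then computes its part of the solution from the billboard and its own data. Hence the billboard and the solutions of all other commodities, taken together, are private with respect to any one commodity [12]. This property is called *joint privacy* [17].

Our billboard holds only *alarm bits*, each obtained by comparing a noisy link load with a public threshold. Whoever measures a load is trusted to publish only this bit.

**Complexity measures.** We consider three.

- The *approximation ratio* $1+\alpha$, achieved with probability at least $1-\beta$.
- The *capacity requirement*, which is the lower bound on $c_e$ that the guarantee needs.
- The *running time*, assuming exact real arithmetic and exact sampling of noise.

Throughout, $\alpha,\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/3]$.

### 1.2 Private Commodity Monitoring Problem

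Commodity $i$ consists of a source $s_i$, a sink $t_i\neq s_i$ and a number $d_i\in[1,D]$, where $D$ is public. Let $\mathcal P_i$ be the set of simple $s_i$-$t_i$ paths with at most $L$ hops. Taking $L=n-1$ removes the hop bound.

Every path in $\mathcal P_i$ must be monitored at total frequency at least $d_i$. Link $e$ monitors at a public frequency $x_e$, at cost $c_ex_e$. Each commodity enters through its own access link, which has unit cost and makes up any shortfall at a frequency $y_i$ seen only by that commodity.

**Objective.** *Publish $x$ privately and solve*

$$\min\ \sum_e c_ex_e+\sum_i y_i\quad\text{s.t.}\quad y_i+\sum_{e\in p}x_e\ge d_i\ \ \forall i,\ p\in\mathcal P_i;\qquad x,y\ge0. \tag{1}$$

### 1.3 Private Multicommodity Flow Problem

Here $d_i$ is the profit per unit of flow, and the access link limits each commodity to one unit. Some such limit is needed, since a commodity that can fill a link would visibly displace the others.

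**Objective.** *Under joint privacy, solve*

$$\max\ \sum_i d_i\sum_{p\in\mathcal P_i}f_{ip}\quad\text{s.t.}\quad \sum_{i}\sum_{p\ni e}f_{ip}\le c_e\ \ \forall e;\qquad \sum_{p\in\mathcal P_i}f_{ip}\le1\ \ \forall i;\qquad f\ge0. \tag{2}$$

**REMARK 1.1.** *Programs (1) and (2) are the dual pair of [1], written for the network with access links.*

### 1.4 Our results

**THEOREM 1.2 (MAIN).** *There is a polynomial-time $(\varepsilon,\delta)$-private billboard algorithm with the following property. Suppose every capacity is at least*

$$c_0=O\!\left(\frac{\log^{3/2}(2D)}{\alpha^2\varepsilon}\cdot\log^{3/2}\frac{nkD}{\alpha\beta}\cdot\log\frac1\delta\right).$$

*Then, with probability at least $1-\beta$, it returns feasible solutions of (1) and (2) whose values are within a factor $1+\alpha$ of each other, and hence of the optimum.*

The bound does not involve $L$. For comparison, randomized rounding of a flow to single paths already uses capacities of order $\alpha^{-2}\log m$ [19].

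We can also serve every commodity in full.

**THEOREM 1.3.** *There is a polynomial-time $(\varepsilon,\delta)$-private billboard algorithm with the following property. Suppose one unit of every commodity can be routed simultaneously, on paths of at most $L$ hops, within the capacities. Then it routes one unit of every commodity on such paths. With probability at least $1-\beta$, every link $e$ has load at most*

$$(1+\alpha)\,c_e+\frac1\varepsilon\,\mathrm{poly}\!\left(\frac1\alpha,\ \log\frac{nk}{\beta\delta}\right).$$

Both theorems follow from Theorem 2.1, which treats packing problems with a public catalog of $N$ services. For unit profits, and in the parameter range described in Section 2.4, its capacity requirement is

$$O\!\left(\frac{\sqrt{\log N\,\log(1/\delta)}\ \log m}{\alpha^2\varepsilon}\right).$$

This is also the number of records needed to answer $m$ counting queries privately over a universe of size $N$. Theorem 2.7 shows that private packing is at least as hard as that task.

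| Reference | Capacity requirement or overload | Objective |
|---|---|---|
| [13] | total overload $\tilde O(m\sqrt L)$ | additive error, polynomial in $m$ |
| [14, 15] | $c_e\ge\tilde O(\sqrt m/\alpha)$ | additive error $\alpha kD$ |
| this paper | $c_e\ge\tilde O(1/\alpha^2)$ | factor $1+\alpha$, for flow and monitoring |

*Figure 1: Jointly private algorithms applied to multicommodity flow. $\tilde O$ hides $1/\varepsilon$ and polylogarithmic factors.*

**Scope.** Our algorithm solves a convex program on public data in each round and tests the links one after another. We do not claim the locality of the ROUTERS model of [1]. The lower bound concerns general packing, and we do not know the optimal logarithmic factors for networks.

### 1.5 Existing work

**Algorithms without privacy.** Distributed algorithms for hop-bounded flows appear in [1, 2, 10], and almost-linear time per commodity is achievable sequentially [6]. These algorithms do not aim to protect the commodities.

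**Jointly private allocation.** Hsu et al. [12] obtained polylogarithmic supply bounds for matchings and gross substitutes, with additive error. The links of a path are complements, so flows lie outside that setting. Private flows were studied in [13, 20], with errors polynomial in $m$. Huang and Zhu [14, 15] solve arbitrary packing problems with supply $\tilde O(\sqrt m/\alpha)$ and prove a nearly matching lower bound. Their algorithm needs no catalog and depends better on $\alpha$. Our result shows that, at fixed accuracy, the $\sqrt m$ barrier disappears when the catalog has polynomial size.

**Private query release.** Private multiplicative weights [11] maintains public synthetic data and pays for privacy only when that data is wrong. Its additive error is about $\sqrt k$, which can far exceed the capacities. Ghazi et al. [9] obtain a small relative error and a polylogarithmic additive error for any *fixed* family of queries. They do so by repeatedly removing the support of a query on which the synthetic data is wrong, and we borrow this step.

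Our queries are not fixed, since the loads depend on the routes and the routes must depend on the loads. The new ingredient is a primal-dual potential under which routes, admissions and synthetic traffic are learned together in logarithmically many rounds.

**Tools.** Charging an individual only for the positive threshold tests in which it takes part is due to Kaplan, Mansour and Stemmer [16]; see also Cohen and Lyu [7]. Lemma 2.2 is a version of their principle. Lemma 2.3 is a standard property of entropy regularization, with scale-dependent weights as in [4]. We prove both for completeness.

## 2. PRIVATE ALGORITHMS FOR PACKING AND ITS DUAL

Section 2.1 defines the general problem and the only way in which we access secret data. Sections 2.2 and 2.3 give the algorithm and its analysis. Section 2.4 gives the lower bound.

### 2.1 Algorithmic Framework

There is a set $E$ of $m$ resources with capacities $c_e\ge1$, and a public catalog of $N$ *services*. Service $j$ has a profit $d_j\in[1,D]$ and a nonempty polytope $Q_j\subseteq[0,1]^E$ of *routes*. Each of $k$ agents has a secret set $J_i\subseteq[N]$ of acceptable services. An empty slot has $J_i=\emptyset$.

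An *allocation* gives agent $i$ amounts $a_{ij}\ge0$ of the services $j\in J_i$, with $\sum_ja_{ij}\le1$, along routes $r_{ij}\in Q_j$. Its profit is $\sum_{i,j}d_ja_{ij}$ and its load on $e$ is $\sum_{i,j}a_{ij}r_{ij}(e)$. Let OPT be the largest profit of an allocation whose loads respect the capacities.

For $x\in\mathbb R^E_{\ge0}$, let $\mathrm{dist}_x(j)=\min_{r\in Q_j}x\cdot r$ and

$$\mathrm{cost}(x)=c\cdot x+\sum_i\max_{j\in J_i}\big(d_j-\mathrm{dist}_x(j)\big)_+ ,$$

where an empty maximum is $0$. Since $d_j\le x\cdot r_{ij}+(d_j-\mathrm{dist}_x(j))_+$, every $x$ has $\mathrm{cost}(x)\ge\mathrm{OPT}$.

Put $H=1+\lceil\log_2D\rceil$, $\Lambda=\ln(4k^2ND)$ and $\ell=\ln(1/\delta)$. All three are at least $1$.

**THEOREM 2.1.** *The algorithm in Figure 2 is an $(\varepsilon,\delta)$-private billboard algorithm. It returns an allocation and a public vector $x$. With probability at least $1-\beta$,*

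$$\mathrm{cost}(x)\le(1+\alpha)\cdot\mathrm{profit},$$

*and every resource $e$ has load at most $c_e+B$, where*

$$B=O\!\left(\frac H\varepsilon\left(\frac{\sqrt{H\Lambda\ell}}{\alpha}+\ell\right)\ln\frac{mk\Lambda}{\alpha\beta}\right).$$

If all capacities are at least $B/\alpha$, dividing the allocation by $1+\alpha$ makes it feasible. Both solutions are then within a factor $(1+\alpha)^2$ of the optimum.

**Tests.** A *test* has a threshold determined by the earlier outcomes. Each agent has a *weight* in $[0,1]$, determined by the earlier outcomes and its own set. Empty slots have weight $0$. The *load* of the test is the sum of the weights.

The test raises an *alarm* if its load plus $\xi$ is at least the threshold. Here $\xi$ is fresh logistic noise, with $\Pr[\xi\le v]=1/(1+\exp(-\lambda v))$. An agent's *charge* is the sum of its weights in the tests that raise an alarm.

**LEMMA 2.2.** *Suppose an algorithm makes a bounded number of tests, and the charge is at most $W$ for every possible agent and every sequence of outcomes. If*

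$$\lambda=\frac{\varepsilon}{15\sqrt{\ell(W+\ell)}},$$

*then the sequence of outcomes is $(\varepsilon,\delta)$-private.*

PROOF. Let $\mathbb P$ and $\mathbb P'$ be the distributions without and with a given agent, and let $Y=\mathbb P'/\mathbb P$. Put $\rho=3\ell/\varepsilon$ and $\chi=5\rho^2\lambda^2$. Then $\rho\ge1$, $\chi\le\rho\lambda\le1/5$, and $\chi W\le\ell$.

Fix the outcomes preceding some test. This fixes the threshold and the weights of the other agents. Let $w$ be the weight of our agent, $o\in\{0,1\}$ the alarm bit, and $q$ the probability of an alarm under $\mathbb P$.

The agent multiplies the odds of an alarm by $\exp(\lambda w)$. So this test multiplies $Y$ by

$$X=\exp\big(\lambda wo-\psi(\lambda w)\big),\qquad\text{where }\psi(v)=\ln\big(1-q+q\exp(v)\big).$$

For $|v|\le1$ we have $qv\le\psi(v)\le q(v+v^2)$. The first inequality is Jensen's, and the second follows from $\psi(v)\le q(\exp(v)-1)$. Hence, for $s\in\{\rho,-\rho\}$,

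$$\begin{aligned}
\ln\mathbb E_{\mathbb P}\big[X^s\exp(-\chi wo)\big]&=\psi\big((s\lambda-\chi)w\big)-s\,\psi(\lambda w)\\
&\le q\big(-\chi w+4\rho^2\lambda^2w^2+\rho\lambda^2w^2\big)\le0 .
\end{aligned}$$

Multiplying over all tests gives $\mathbb E_{\mathbb P}[Y^s\exp(-\chi\cdot\text{charge})]\le1$. Therefore $\mathbb E_{\mathbb P}[Y^{\pm\rho}]\le\exp(\ell)$. Markov's inequality now gives

$$\mathbb P\big(Y<\exp(-\varepsilon)\big)\le\exp(\ell-\rho\varepsilon)\le\delta,\qquad \mathbb P'\big(Y>\exp(\varepsilon)\big)\le\exp\big(\ell-(\rho-1)\varepsilon\big)\le\delta .$$

These two bounds imply the privacy inequality in both directions. □

### 2.2 The Private Packing Algorithm

In each round we route a public, fictitious amount of every service, called the *plan*. The real agents offer traffic along the routes of the plan. If a resource carries noticeably more than planned, it raises an alarm and the traffic through it is dropped.

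Dropping serves two purposes. A unit of traffic is dropped at most once per round, so the length of its route does not affect its charge. Also, the dropped traffic identifies services that the plan underestimates. We raise the *prices* of these services, which makes the plan supply more of them and the agents ask for less.

Let $u_j$ be the least power of two that is at least $d_j$, so $d_j\le u_j\le2d_j$. Services with equal $u_j$ form a *class*, and there are at most $H$ classes. The parameters are

$$\gamma=\frac\alpha8,\qquad \eta=\ln\frac1{1-\gamma},\qquad\theta=\ln(1+\gamma^2),\qquad\mu=\frac1{4kND},\qquad T=\Big\lceil\frac{6\Lambda}{\gamma\theta}\Big\rceil .$$

Note that $\Lambda=\ln(k/\mu)$. Take $\lambda$ from Lemma 2.2 with $W=2H\gamma T$, and put

$$M=\frac1\lambda\ln\frac{2T(mH+k+1)}{\beta}.$$

The plan and the agents choose from the following polytopes, each of which contains $0$:

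$$\mathcal F=\Big\{f\in\mathbb R^N_{\ge0}:\ \sum_jf_j\le k,\ \ \sum_jf_jr_j\le c\text{ for some routes }r_j\in Q_j\Big\},$$

$$K_i=\Big\{a\in\mathbb R^N_{\ge0}:\ \sum_ja_j\le1,\ \ a_j=0\text{ for }j\notin J_i\Big\}.$$

For any such polytope $K$ and any $P\in\mathbb R^N$, define

$$\Gamma_K(P)=\max_{g\in K}\ \sum_ju_jg_j\Big(P_j+1-\ln\frac{g_j}\mu\Big), \tag{3}$$

with $0\ln0=0$. Let $\phi_K(P)$ be the unique maximizer.

> 1. Set $p_j\leftarrow0$ for every service $j$.
> 2. **For** $t=0,\dots,T-1$:
>
>    (a) *Plan.* By a fixed rule, find $f\in\mathcal F$ with $\sum_ju_j|f_j-\phi_{\mathcal F}(p)_j|\le1/T$, and routes $r_j\in Q_j$ with $\sum_jf_jr_j\le c$.
>
>    (b) *Offer.* Let $P_j=\theta t\,d_j/u_j-p_j$. Agent $i$ computes $a_i=\phi_{K_i}(P)$. Write $A_j=\sum_ia_{ij}$; these sums are not published.
>
>    (c) *Drop.* Set $z_j\leftarrow1$ for all $j$. For each resource $e$ and class $h$ in turn, repeat the test with
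>    $$\text{load }\ \sum_{j\in h}A_jz_jr_j(e),\qquad\text{threshold }\ (1-\gamma)^{-2}\sum_{j\in h}f_jr_j(e)+M+1,$$
>    until it raises no alarm. After each alarm, set $z_j\leftarrow z_j(1-r_j(e))$ for all $j\in h$. End step (c) early once $k+1$ alarms have been processed in this round.
>
>    (d) *Update.* Agent $i$ keeps the amount $(1-\gamma)^2a_{ij}z_j/T$ of service $j$, on route $r_j$. Set $\sigma_j=1-z_j$ and $p_j\leftarrow p_j+\eta\sigma_j$.
> 3. Let $Z=\theta T-4\Lambda$ and $b_j=u_j(p_j-\Lambda)_+/Z$. Publish the vector $x$ of an optimal solution to
>    $$\min\big\{c\cdot x+k\nu:\ \ \mathrm{dist}_x(j)+\nu\ge b_j\ \ \forall j,\quad x\ge0,\ \nu\ge0\big\}. \tag{4}$$

*Figure 2: The private algorithm for packing and its dual.*

An agent keeps at most one unit in total. Each $Q_j$ is convex, so the amounts kept in all rounds combine into an allocation.

In a test, agent $i$ has weight $\sum_{j\in h}a_{ij}z_jr_j(e)\in[0,1]$. The quantities $p,P,f,r,z$ and $x$ are functions of the alarm bits, and $a_i$ depends in addition only on $J_i$. So this is a billboard algorithm of the form required by Lemma 2.2.

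### 2.3 Proof of Theorem 2.1

We begin with a property of the functions $\Gamma_K$. We then bound the charges, the loads, and the growth of a potential.

**LEMMA 2.3.** *We have $\Gamma_K\ge0$ and $\Gamma_K(0)\le\mu\sum_ju_j$, where the sum may omit coordinates that vanish on $K$. For all $P$ and $\Delta$,*

$$\Gamma_K(P+\Delta)\le\Gamma_K(P)+\sum_ju_j\,\phi_K(P)_j\,\big(\exp(\Delta_j)-1\big).$$

PROOF. The first claim holds because $0\in K$. For $v>0$ and real $\Delta_j$,

$$\max_{g_j\ge0}\ g_j\big(\Delta_j+1-\ln(g_j/v)\big)=v\exp(\Delta_j). \tag{5}$$

Taking $v=\mu$ and $\Delta_j=0$ gives the second claim.

Ignore the coordinates that vanish on $K$. The remaining coordinates of $\phi=\phi_K(P)$ are positive, because each term of (3) has infinite slope at $0$. For any $g\in K$, optimality of $\phi$ gives

$$\sum_ju_jg_j\Big(P_j-\ln\frac{\phi_j}\mu\Big)\le\sum_ju_j\phi_j\Big(P_j-\ln\frac{\phi_j}\mu\Big)=\Gamma_K(P)-\sum_ju_j\phi_j .$$

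The objective (3) at $g$, with $P+\Delta$ in place of $P$, equals the left-hand side plus $\sum_ju_jg_j(\Delta_j+1-\ln(g_j/\phi_j))$. By (5), this last sum is at most $\sum_ju_j\phi_j\exp(\Delta_j)$. □

In one round, $P_j$ changes by $\theta d_j/u_j-\eta\sigma_j$. Both $d_j/u_j$ and $\sigma_j$ lie in $[0,1]$, so convexity of the exponential gives

$$\exp(\theta d_j/u_j-\eta\sigma_j)\le(1+\gamma^2d_j/u_j)(1-\gamma\sigma_j)\le1+\gamma^2d_j/u_j-\gamma\sigma_j .$$

By Lemma 2.3, whatever the outcomes of the tests, a round increases $\Gamma_{K_i}(P)$ by at most

$$\gamma^2\sum_jd_ja_{ij}-\gamma\sum_ju_j\sigma_ja_{ij}. \tag{6}$$

**LEMMA 2.4 (CHARGE).** *For every set $J_i$ and every sequence of outcomes, the charge is at most $2H\gamma T$.*

PROOF. An alarm decreases $\sum_ja_{ij}z_j$ by exactly the agent's weight in that test. So its charge in one round is $\sum_ja_{ij}\sigma_j$.

Suppose first that $J_i$ lies in one class, with $u_j=u$. Then $\Gamma_{K_i}$ starts at no more than $u\mu N\le u$ and remains nonnegative. Summing (6) over the rounds and dividing by $u$ gives

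$$\gamma\cdot\text{charge}\le1+\gamma^2T\le2\gamma^2T .$$

For general $J_i$, the optimality conditions for (3) give $a_{ij}=\mu\exp(P_j-\omega/u_j)$ for $j\in J_i$. Here $\omega\ge0$ is the least value for which these numbers sum to at most $1$.

Replacing $J_i$ by its intersection with one class can only decrease $\omega$. It can therefore only increase the offers in that class. Thus each class contributes at most $2\gamma T$ to the charge. □

Lemmas 2.2 and 2.4 prove the privacy claim of Theorem 2.1.

There are at most $T(mH+k+1)$ tests, and $\Pr[|\xi|>M]\le2\exp(-\lambda M)$. So with probability at least $1-\beta$, all noises have absolute value at most $M$. We assume this from now on.

**LEMMA 2.5 (DROPPING).** *Step (c) never ends early. At its end, for every resource $e$,*

$$\sum_jA_jz_jr_j(e)\le(1-\gamma)^{-2}c_e+H(2M+1), \tag{7}$$

*and moreover*

$$\sum_ju_j\sigma_jf_j\le(1-\gamma)^2\sum_ju_j\sigma_jA_j. \tag{8}$$

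PROOF. Consider a test for $(e,h)$, and let $F=\sum_{j\in h}f_jr_j(e)$ be the planned load. If the test raises an alarm, its load is at least $(1-\gamma)^{-2}F+1$.

The alarm decreases $\sum_{j\in h}A_jz_j$ by exactly this load. Since $\sum_jA_j\le k$, a round has at most $k$ alarms.

The same alarm decreases $\sum_{j\in h}f_jz_j$ by $\sum_{j\in h}f_jz_jr_j(e)\le F$. This is at most $(1-\gamma)^2$ times the decrease of $\sum_{j\in h}A_jz_j$. Multiply by the common value of $u_j$ in the class and sum over all alarms to get (8).

The last test for $(e,h)$ raises no alarm, so its load is at most $(1-\gamma)^{-2}F+2M+1$. Later alarms only decrease $z$. Summing over the classes and using $\sum_jf_jr_j(e)\le c_e$ gives (7). □

Multiplying (7) by $(1-\gamma)^2/T$ and summing over the rounds shows that the final load on $e$ is at most $c_e+H(2M+1)$. We have $T=O(\Lambda/\alpha^3)$, $W=O(H\Lambda/\alpha^2)$ and $H=O(\Lambda)$. So $B=H(2M+1)$ satisfies the bound in Theorem 2.1.

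It remains to compare cost and profit. Define the potential

$$\Phi=\Gamma_{\mathcal F}(p)+\sum_i\Gamma_{K_i}(P).$$

Let $\Phi_T$ be its value after the last round, when $P_j=\theta Td_j/u_j-p_j$.

**LEMMA 2.6 (POTENTIAL).**

$$Z\cdot\mathrm{cost}(x)\ \le\ \Phi_T\ \le\ 2+\frac{\gamma^2T}{(1-\gamma)^2}\cdot\mathrm{profit}.$$

PROOF. *Upper bound.* Initially $\Phi\le(k+1)\cdot2\mu ND\le1$.

By convexity, $\exp(\eta\sigma_j)-1\le\gamma\sigma_j/(1-\gamma)$. Lemma 2.3, the accuracy of step (a), and (8) show that a round increases $\Gamma_{\mathcal F}(p)$ by at most

$$\frac\gamma{1-\gamma}\sum_ju_j\sigma_jf_j+\frac1T\ \le\ \gamma(1-\gamma)\sum_ju_j\sigma_jA_j+\frac1T .$$

Add (6) for all agents and use $u_j\ge d_j$. The round increases $\Phi$ by at most

$$\gamma^2\sum_j(d_j-u_j\sigma_j)A_j+\frac1T\ \le\ \gamma^2\sum_jd_jz_jA_j+\frac1T .$$

The profit kept in this round is $(1-\gamma)^2\sum_jd_jz_jA_j/T$. Summing over the rounds gives the upper bound.

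*Lower bound.* Every $g\in\mathcal F$ has $g_j\le k$, so $\ln(g_j/\mu)\le\Lambda$. Setting coordinates to zero preserves membership in $\mathcal F$. Hence

$$\Gamma_{\mathcal F}(p)\ge\max_{g\in\mathcal F}\sum_ju_jg_j(p_j-\Lambda)_+=Z\max_{g\in\mathcal F}b\cdot g=Z\,(c\cdot x+k\nu).$$

The last equality is linear programming duality for (4).

For $j\in J_i$, evaluate (3) at the $j$th unit vector and use $u_j\le2d_j$:

$$\Gamma_{K_i}(P)\ge u_j(P_j-\Lambda)=\theta Td_j-2u_j\Lambda-u_j(p_j-\Lambda)\ge Z(d_j-b_j).$$

Since also $\Gamma_{K_i}\ge0$, we obtain

$$\Phi_T\ge Z\Big(c\cdot x+k\nu+\sum_i\max_{j\in J_i}(d_j-b_j)_+\Big).$$

The constraints of (4) give $(d_j-\mathrm{dist}_x(j))_+\le\nu+(d_j-b_j)_+$. There are $k$ agents, so the expression in parentheses is at least $\mathrm{cost}(x)$. □

We now finish the proof of Theorem 2.1. If all slots are empty, there are no alarms, so $b=0$ and $\mathrm{cost}(x)=0$.

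Otherwise $\mathrm{cost}(x)\ge\mathrm{OPT}\ge1$, because one agent alone can be served in full. Then $2\le2\Lambda\,\mathrm{cost}(x)$, and Lemma 2.6 gives

$$(1-\gamma)\,\theta T\cdot\mathrm{cost}(x)\le(\theta T-6\Lambda)\,\mathrm{cost}(x)\le\frac{\gamma^2T}{(1-\gamma)^2}\cdot\mathrm{profit}.$$

Finally, $\gamma^2/\theta\le1+\gamma^2\le(1-\gamma)^{-1}$. The ratio of cost to profit is therefore at most

$$(1-\gamma)^{-4}\le\frac1{1-\alpha/2}\le1+\alpha .\qquad\square$$

**Remark.** Only the catalog must be small; the sets $J_i$ are arbitrary. Suppose agents have arbitrary secret values in $\{0\}\cup[1,D]$ for bundles of at most $L$ out of $m$ goods. Take a service for each bundle and each value rounded to a power of $1+\alpha$. Theorem 2.1 then gives a feasible fractional allocation within a factor $1+O(\alpha)$ of the optimum, with supply $\tilde O(\sqrt L/\alpha^2)$. The catalog here lists $m^{O(L)}$ bundles.

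### 2.4 A Lower Bound for Packing

A *counting query* on a universe $\mathcal X$ is a function $q:\mathcal X\to\{0,1\}$. Its value on a database is its average over the records.

**THEOREM 2.7.** *Let $c$ be an integer and $m$ be even. Consider instances with $m$ resources of capacity $c$, $N$ services of unit profit, and $2c$ agents. Suppose an $(\varepsilon,\delta)$-jointly private algorithm returns, on every such instance, a feasible allocation of profit at least $(1-\alpha)\mathrm{OPT}$ with probability at least $1-\beta$.*

*Then any $m/2$ counting queries on a universe of size $N-1$ can be answered on databases of $c$ records, all within error $2\alpha$, with probability at least $1-\beta$. The answers are $(2\varepsilon,(1+\exp\varepsilon)\delta)$-private under replacement of a record.*

PROOF. Create two resources $q$ and $\bar q$ for each query. Each element $v\in\mathcal X$ becomes a service with a single route, which uses $q(v)$ of resource $q$ and $1-q(v)$ of resource $\bar q$. One further service, the *filler*, may use any route with $r(q)+r(\bar q)=1$ for all $q$.

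Each record becomes an agent that accepts only its own service. Add $c$ agents that accept only the filler. Pairing each record with a filler on the complementary route shows that $\mathrm{OPT}=2c$.

Suppose the algorithm succeeds. The loads of $q$ and $\bar q$ sum to at least $2c-2\alpha c$, and each is at most $c$. So the load of $q$ lies in $[c-2\alpha c,\ c]$.

Let $v_q$ be the true value of query $q$. At most $2\alpha c$ units are unserved, so the records contribute between $cv_q-2\alpha c$ and $cv_q$ to this load. The fillers therefore contribute $c(1-v_q)$ up to an error of $2\alpha c$. This determines every $v_q$ within $2\alpha$.

The answers use only the fillers' allocations, which are private with respect to each record. Replacing a record takes two adjacency steps. □

Bun, Ullman and Vadhan [5], sharpened by Lyu and Talwar [18], exhibit families of $m$ queries on universes of size $N$ for which private release with error $\alpha$ needs

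$$\Omega\!\left(\frac{\sqrt{\log N\,\log(1/\delta)}\ \log m}{\alpha^2\varepsilon}\right)$$

records. In the parameter ranges of those results, Theorem 2.7 transfers the bound to the capacity.

For $D=1$, our requirement $B/\alpha$ has the same order under three conditions: $k\le N^{O(1)}$, $k\Lambda/(\alpha\beta)\le m^{O(1)}$, and $\ell\le\Lambda/\alpha^2$.

## 3. PRIVATE ALGORITHM FOR COMMODITY MONITORING

A network has exponentially many paths, but a commodity is described by two nodes and a number. The paths enter only through the polytopes $Q_j$, whose complexity does not affect Theorem 2.1. This is why $L$ disappears from the bounds.

Let $\zeta=\alpha/6$, and round each $d_i$ down to a power $d_i'$ of $1+\zeta$. The catalog has a service $(s,t,d')$ for each such power $d'\in[1,D]$ and each pair $s\ne t$ joined by a path of at most $L$ hops. Its polytope is the convex hull of the incidence vectors of these paths. Thus

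$$N\le n^2\big(1+\log_{1+\zeta}D\big).$$

Commodity $i$ accepts only the service $(s_i,t_i,d_i')$. If $\mathcal P_i$ is empty, it accepts nothing and needs no monitoring.

Run Figure 2 with accuracy $\zeta$, and publish the frequencies $(1+\zeta)x$. Commodity $i$, with service $j$, sets

$$y_i=\big(d_i-(1+\zeta)\,\mathrm{dist}_x(j)\big)_+\le(1+\zeta)\big(d_i'-\mathrm{dist}_x(j)\big)_+ .$$

This solution is always feasible for (1). Let $\Pi$ be the profit of the computed allocation under the rounded values. By Theorem 2.1, with probability at least $1-\beta$ the monitoring cost is at most

$$(1+\zeta)\,\mathrm{cost}(x)\le(1+\zeta)^2\,\Pi. \tag{9}$$

### 3.1 Computing the plan in polynomial time

Describe the flow of each service in the usual layered network, with one copy of $V$ for each hop count $0,\dots,L$. Such a flow decomposes into polynomially many walks. Shortcutting these to simple paths does not increase any load.

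So $\mathcal F$ is the projection of an explicit polytope of polynomial size, and a point of that polytope yields the routes $r_j$. A service with $f_j=0$ is given any route.

On $\mathcal F$, the objective (3) is strongly concave with modulus $1/k$, since $u_j\ge1$ and $g_j\le k$. A feasible point with objective error $\tau$ is therefore within Euclidean distance $\sqrt{2k\tau}$ of the maximizer. The value $\tau=1/(8kND^2T^2)$ suffices for step (a), and convex programming attains it in polynomial time.

In step (b), a commodity with service $j$ offers $\min\{1,\mu\exp(P_j)\}$. Step (c) makes at most $mH+k+1$ tests. Program (4) has a polynomial-time separation oracle, namely hop-bounded Bellman–Ford. The whole algorithm thus runs in polynomial time.

## 4. PRIVATE ALGORITHM FOR MULTICOMMODITY FLOWS

The flow comes from the same run. Each commodity takes the amounts it kept in step (d), on the corresponding paths, and divides them by $1+\zeta$.

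PROOF OF THEOREM 1.2. Let $B$ be the bound of Theorem 2.1 for accuracy $\zeta$, and put $c_0=B/\zeta$. Since $m\le n^2$ and $\Lambda=O(\log(nkD/\alpha))$, this has the stated order.

Assume the event of Theorem 2.1. The load of link $e$ is at most $(c_e+B)/(1+\zeta)\le c_e$, so the flow is feasible. Its true profit is at least $\Pi/(1+\zeta)$. By (9), the monitoring cost is at most $(1+\zeta)^3\le1+\alpha$ times this profit. Privacy follows from Theorem 2.1, and the running time from Section 3.1. □

To serve every commodity, we repeat the algorithm with higher profits for the pairs that have received less flow.

PROOF OF THEOREM 1.3. Let $\zeta=\alpha/6$ and $R=\lceil\zeta^{-2}\ln(2k)\rceil$. Use one service for each pair joined by a path of at most $L$ hops. Run Figure 2 a total of $R$ times, with accuracy $\zeta$ and parameters $\varepsilon/R$, $\delta/R$ and $\beta/R$.

Before each run, let $S_j$ be the total amount that the earlier runs would give to a commodity with service $j$. This is a function of the billboard, whether or not such a commodity exists. Give service $j$ the profit

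$$d_j=\exp\big(\zeta(R-S_j)\big)\in[1,\exp(\zeta R)].$$

Adaptive composition [8] shows that the whole billboard is $(\varepsilon,\delta)$-private. In each run $H$ and $\Lambda$ are $O(\log(nk)/\alpha)$, so

$$B=\varepsilon^{-1}\,\mathrm{poly}\big(1/\alpha,\ \log(nk/(\beta\delta))\big).$$

With probability at least $1-\beta$, all runs succeed. Let $\Psi$ be the sum of the current profits of the actual commodities. They can all be routed together, so $\mathrm{OPT}=\Psi$, and the run earns at least $\Psi/(1+\zeta)$.

A commodity that receives an amount $a\in[0,1]$ has its profit multiplied by $\exp(-\zeta a)\le1-(1-\exp(-\zeta))a$. So the run multiplies $\Psi$ by at most

$$1-\frac{1-\exp(-\zeta)}{1+\zeta}\le\exp\big(-\zeta(1-2\zeta)\big).$$

Initially $\Psi\le k\exp(\zeta R)$. After all runs, every actual commodity, with service $j$, therefore satisfies

$$\exp(-\zeta S_j)\le k\exp\big(-\zeta(1-2\zeta)R\big).$$

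By the choice of $R$, this gives $S_j\ge(1-3\zeta)R$.

Each commodity adds its $R$ flows and divides by $S_j$, obtaining a unit flow. If $S_j=0$, which requires a failed run, it uses a fixed path instead. When all runs succeed, the load on link $e$ is at most

$$\frac{R\,(c_e+B)}{(1-3\zeta)R}\le(1+\alpha)(c_e+B).\qquad\square$$

**Remark.** Each commodity may independently sample one path from its flow, at no cost in privacy. By Chernoff bounds, with probability $1-\beta$ every load grows by at most a factor $1+\alpha$ plus $O(\alpha^{-1}\log(m/\beta))$. Thus Theorem 1.3 also holds for single-path routing.
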